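# Independent Component Extraction with Blending Mixing Vector: The Bound on Mean Interference-to-Signal Ratio by Completing a Square

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the Cramér-Rao-induced bound on the mean interference-to-signal ratio (ISR) that Čmejla, Koldovský, Kautský and Adali obtained for the CvxCSV model of blind source extraction. One directional derivative and one completed square express the Fisher information as a non-Gaussianity term plus the residual of a least-squares line fit. The general bound and its closed-form special case are read off from this identity. So are two further facts: CvxCSV never has a larger bound than its predecessors, and its identifiability has a simple necessary and sufficient condition.

## 1. Introduction

Blind Source Extraction (BSE) recovers one source of interest (SOI) from a multichannel mixture whose parameters are unknown. Independent Component Extraction (ICE) does so by exploiting the independence of the SOI from the background [1, 2]. When the SOI moves, ICE can be run separately on short blocks (BICE), at the price of having little data for each estimate. The Constant Separating Vector (CSV) model instead shares one beamformer among all blocks [3].

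Linearly varying mixing matrices were studied by Yeredor [4]. Čmejla et al. [5] introduced CvxCSV, a submodel of CSV in which the mixing vector travels along a segment. Their main result is the Cramér-Rao-induced bound (CRIB) on the mean ISR. It consists of a general matrix formula and a closed form for a special case, Eqs. (11), (21) and (22) in [5].

Their proof, the only one known to me, follows the analysis of ICE and CSV by Kautský et al. [6]. It uses an exact Jacobian and three gradients, assembles the nine blocks of the Fisher Information Matrix (FIM), and applies block inversion. The further computation leading to the closed form is omitted there, and the comparison with CSV and BICE is mainly numerical. Later work treats doubly nonstationary models [7] (only its abstract was available to me) and a phase-shift model, again by block inversion [8].

The proof below keeps the information in the form of a sum of squares. The exact Jacobian, the inversion of a partitioned matrix and all sums of blending weights are then unnecessary. The result of [5] appears as (13) and (14), the latter now for arbitrary blending weights. The tools are classical. Removing nuisance parameters by least squares is the efficient-score method [9, 10], which Amari and Cardoso applied to source separation [11], and the scores are those of [5, 6]. The contribution is the use of identity (11) to obtain the bound and its properties at once.

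## 2. Model

### 2.1. Determined mixture with blending mixing vector

The data $\mathbf x(n)\in\mathbb C^d$, $d\ge2$, form $T\ge2$ blocks of $N_b$ samples, and $N=TN_b$. The block containing sample $n$ has index $t$, and $\langle\cdot\rangle$ denotes the average over $t$. Weights $\lambda_t\in[0,1]$ with $\lambda_1=1$ and $\lambda_T=0$ are given. Call a sequence of vectors or matrices *blended* if

$$
\mathbf v_t=\lambda_t\mathbf v_1+(1-\lambda_t)\mathbf v_T,\qquad t=1,\dots,T. \tag{1}
$$

Constant sequences are blended. The blending is *linear* if $\lambda_t$ is affine in $t$.

With the scale fixed as in [5], the separating vector is $\mathbf w=(1;\mathbf h)$. The mixing vector is $\mathbf a_t=(\gamma_t;\mathbf g_t)$, where $\gamma_t=1-\mathbf h^H\mathbf g_t$ ensures $\mathbf w^H\mathbf a_t=1$. The SOI $s$ and the background $\mathbf z$ are

$$
\begin{pmatrix}s\\ \mathbf z\end{pmatrix}=\mathbf W_t\mathbf x,\qquad
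\mathbf W_t=\begin{pmatrix}1&\mathbf h^H\\ \mathbf g_t&-\gamma_t\mathbf I\end{pmatrix}. \tag{2}
$$

### 2.2. CvxCSV, CSV and BICE

In CvxCSV, the sequence $\mathbf g_t$ is blended, so the parameter is $\boldsymbol\theta=(\mathbf g_1;\mathbf g_T;\mathbf h)$. In CSV, all $\mathbf g_t$ are free. In BICE, each block also has its own $\mathbf h$.

### 2.3. Statistical model

All $s(n)$ and $\mathbf z(n)$ are mutually independent. On block $t$, the SOI has pdf $p_t$, and the background is zero-mean circular Gaussian with covariance $\mathbf C_t\succ0$. Up to a constant, the log-likelihood is

$$
\mathcal L=\sum_{n=1}^N\Bigl\{\log p_t(s(n))-\mathbf z(n)^H\mathbf C_t^{-1}\mathbf z(n)+\log|\det\mathbf W_t|^2\Bigr\}. \tag{3}
$$

Let $\phi_t=-\partial\log p_t/\partial s$ be the score function (a Wirtinger derivative), and put

$$
\sigma_t^2=\mathrm E|s|^2,\qquad \kappa_t=\mathrm E|\phi_t(s)|^2,\qquad \bar\kappa_t=\kappa_t\sigma_t^2,\qquad \mathbf R_t=\sigma_t^2\mathbf C_t^{-1}.
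$$

The usual regularity is assumed: $\sqrt{p_t}$ is weakly differentiable, and $\sigma_t^2$ and $\kappa_t$ are finite. The SOI may be non-circular. Integration by parts gives the standard identity

$$
\mathrm E[\phi_t(s)\,s]=-\int s\,\frac{\partial p_t}{\partial s}=\int p_t=1. \tag{4}
$$

Consequently,

$$
\bar\kappa_t-1=\sigma_t^2\,\mathrm E\bigl|\phi_t(s)-s^*/\sigma_t^2\bigr|^2\ge0, \tag{5}
$$

with equality exactly when $p_t\propto\exp(-|s|^2/\sigma_t^2)$, that is, when the SOI is circular Gaussian on block $t$.

## 3. Cramér-Rao-induced bound on ISR

### 3.1. ISR

As in Eq. (21) of [5], the bound is evaluated at the reference point $\mathbf h=\mathbf g_t=\mathbf 0$; Section 3.5 discusses this choice. There, $\mathbf x=(s;-\mathbf z)$, so the beamformer $(1;\widehat{\mathbf h})$ outputs $s-\widehat{\mathbf h}^H\mathbf z$. Its ISR is $\widehat{\mathbf h}^H\langle\mathbf C_t\rangle\widehat{\mathbf h}/\langle\sigma_t^2\rangle$. Hence every unbiased estimator obeys

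$$
\mathrm E[\mathrm{ISR}]\ \ge\ \mathrm{CRIB}:=\frac{\operatorname{tr}\bigl[\langle\mathbf C_t\rangle\,\mathrm{CRLB}(\mathbf h)\bigr]}{\langle\sigma_t^2\rangle}, \tag{6}
$$

where $\mathrm{CRLB}(\mathbf h)$ is the Cramér-Rao lower bound on the covariance of $\widehat{\mathbf h}$.

### 3.2. FIM

Let $\nabla=\partial\mathcal L/\partial\boldsymbol\theta^*$ and $\mathbf F=\mathrm E[\nabla\nabla^H]$. The only external result needed is the complex Cramér-Rao inequality [12]: *if $\mathrm E[\nabla\nabla^T]=\mathbf 0$ and $\mathbf F\succ0$, then the CRLB for $\boldsymbol\theta$ is $\mathbf F^{-1}$, that is, every regular unbiased estimator has covariance $\succeq\mathbf F^{-1}$.* Following [5], the model is called identifiable when its FIM is nonsingular. Otherwise the CRIB is $+\infty$.

Write a direction in the parameter space as $\boldsymbol\xi=(\mathbf v;\mathbf u)$, where $\mathbf v=(\mathbf v_1;\mathbf v_T)$ perturbs $(\mathbf g_1;\mathbf g_T)$ and $\mathbf u$ perturbs $\mathbf h$. If $\boldsymbol\xi^H\mathbf F\boldsymbol\xi$ is positive definite on $\mathbf u=\mathbf 0$, then

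$$
\mathrm{CRLB}(\mathbf h)=\mathbf J^{-1},\qquad\text{where}\quad \mathbf u^H\mathbf J\mathbf u=\min_{\mathbf v}\ \boldsymbol\xi^H\mathbf F\boldsymbol\xi . \tag{7}
$$

This is the variational form of the Schur complement. Indeed, the minimizing $\mathbf v$ is linear in $\mathbf u$, and its normal equations read $\mathbf F\boldsymbol\xi=(\mathbf 0;\mathbf J\mathbf u)$. Thus $\mathbf F$ is singular exactly when $\mathbf J$ is. Otherwise, multiplying by $\mathbf F^{-1}$ gives $\mathbf u=\mathrm{CRLB}(\mathbf h)\,\mathbf J\mathbf u$ for all $\mathbf u$.

### 3.3. The bound for circular Gaussian background

Put $\mathbf h=\varepsilon\mathbf u$ and $\mathbf g_t=\varepsilon\mathbf v_t$, with $\varepsilon$ real and $\mathbf v_t$ given by (1). The diagonal of $\mathbf W_t$ changes only by $O(\varepsilon^2)$, and the other entries are $O(\varepsilon)$. Therefore, for $\mathbf x=(s;-\mathbf z)$,

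$$
|\det\mathbf W_t|=1+O(\varepsilon^2),\qquad
\mathbf W_t\mathbf x=\begin{pmatrix}s-\varepsilon\,\mathbf u^H\mathbf z\\ \mathbf z+\varepsilon\,\mathbf v_ts\end{pmatrix}+O(\varepsilon^2). \tag{8}
$$

By (3) and (8), the derivative of $\mathcal L$ at $\varepsilon=0$ is $2\operatorname{Re}\sum_n\mathbf m(n)^H\mathbf z(n)$, where

$$
\mathbf m=\phi_t(s)^*\,\mathbf u-s\,\mathbf C_t^{-1}\mathbf v_t. \tag{9}
$$

This derivative also equals $2\operatorname{Re}\boldsymbol\xi^H\nabla$. Comparing the two expressions for $\boldsymbol\xi$ and for $i\boldsymbol\xi$ gives $\boldsymbol\xi^H\nabla=\sum_n\mathbf m(n)^H\mathbf z(n)$.

Given the SOI, this sum is zero-mean circular Gaussian with variance $\sum_n\mathbf m(n)^H\mathbf C_t\mathbf m(n)$. Hence $\mathrm E[\nabla\nabla^T]=\mathbf 0$. Averaging the variance over the SOI, using (4) and $\kappa_t\mathbf C_t=\bar\kappa_t\mathbf R_t^{-1}$, and completing the square yields

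$$
\boldsymbol\xi^H\mathbf F\boldsymbol\xi=N\bigl\langle\kappa_t\mathbf u^H\mathbf C_t\mathbf u-2\operatorname{Re}\mathbf u^H\mathbf v_t+\mathbf v_t^H\mathbf R_t\mathbf v_t\bigr\rangle \tag{10}
$$

$$
=N\bigl\langle(\bar\kappa_t-1)\,\mathbf u^H\mathbf R_t^{-1}\mathbf u+\|\mathbf v_t-\mathbf R_t^{-1}\mathbf u\|_{\mathbf R_t}^2\bigr\rangle, \tag{11}
$$

where $\|\mathbf y\|_{\mathbf R}^2=\mathbf y^H\mathbf R\mathbf y$. For $\mathbf u=\mathbf 0$, the terms $t=1$ and $t=T$ show positive definiteness in $\mathbf v$. So (7) applies, and the bound is (6) with $\mathrm{CRLB}(\mathbf h)=\mathbf J^{-1}$ and

$$
\boxed{\ \mathbf u^H\mathbf J\mathbf u=N\bigl\langle(\bar\kappa_t-1)\,\mathbf u^H\mathbf R_t^{-1}\mathbf u\bigr\rangle+N\min_{\mathbf v_t\ \text{blended}}\bigl\langle\|\mathbf v_t-\mathbf R_t^{-1}\mathbf u\|_{\mathbf R_t}^2\bigr\rangle.\ } \tag{12}
$$

The first term measures the non-Gaussianity of the SOI. The second is the error of fitting a straight line to the points $(\lambda_t,\mathbf R_t^{-1}\mathbf u)$.

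To express this in the notation of [5], put $\boldsymbol\Lambda_t=(\lambda_t\mathbf I\ \ (1-\lambda_t)\mathbf I)$ and

$$
A=\sum_t\boldsymbol\Lambda_t^T\mathbf R_t\boldsymbol\Lambda_t,\qquad B=-\sum_t\boldsymbol\Lambda_t^T,\qquad D=\sum_t\kappa_t\mathbf C_t .
$$

Since $\mathbf v_t=\boldsymbol\Lambda_t\mathbf v$, the form (10) is $N_b(\mathbf v^HA\mathbf v+2\operatorname{Re}\mathbf v^HB\mathbf u+\mathbf u^HD\mathbf u)$. It is least at $\mathbf v=-A^{-1}B\mathbf u$, so

$$
\mathrm{CRLB}(\mathbf h)=\frac1{N_b}\bigl(D-B^HA^{-1}B\bigr)^{-1}. \tag{13}
$$

This is the general formula of [5]. There, the two parts of $\mathbf v$ appear in the opposite order, and both blocks of $B$ are written as $-\frac T2\mathbf I$, which is their value when $\langle\lambda_t\rangle=\frac12$.

The two special cases of [5] are those in which the fit is evidently exact. First, if $T=2$, every sequence is blended. The minimum in (12) is zero, as it is for CSV, so the two bounds agree.

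Second, if $\mathbf R_t=\mathbf R$ for all $t$, the constant sequence $\mathbf v_t=\mathbf R^{-1}\mathbf u$ is blended, and the minimum is again zero. Then $\mathbf J=N(\langle\bar\kappa_t\rangle-1)\mathbf R^{-1}$ and $\langle\mathbf C_t\rangle=\langle\sigma_t^2\rangle\mathbf R^{-1}$, so (6) becomes

$$
\mathrm E[\mathrm{ISR}]\ \ge\ \frac1N\,\frac{d-1}{\langle\bar\kappa_t\rangle-1}. \tag{14}
$$

This is the closed form of [5], without the assumption of linear blending. The proof of the main result is complete.

### 3.4. Comparison and identifiability

The derivation of (11) did not use (1), so it also covers the other two models. For CSV, the $\mathbf v_t$ are free and the residual vanishes. For BICE, the same holds on each block alone. The corresponding information matrices are

$$
\mathbf J_{\rm CSV}=\sum_t\mathbf J_t,\qquad \mathbf J_t=N_b(\bar\kappa_t-1)\mathbf R_t^{-1},
$$

in agreement with [6]. The BICE bound is $\langle\operatorname{tr}[\mathbf C_t\mathbf J_t^{-1}]\rangle/\langle\sigma_t^2\rangle$. By (5) and (12), $\mathbf J\succeq\mathbf J_{\rm CSV}\succeq\mathbf J_t$ for every $t$, so

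$$
\mathrm{CRIB}_{\rm CvxCSV}\le\mathrm{CRIB}_{\rm CSV}\le\mathrm{CRIB}_{\rm BICE}. \tag{15}
$$

Moreover, $\mathbf J=\mathbf J_{\rm CSV}$ exactly when $\mathbf R_t^{-1}$ is blended. In every other case with a finite CSV bound, the first inequality is strict.

Both terms of (12) are nonnegative, so $\mathbf J$ is singular exactly when both vanish for some $\mathbf u\ne\mathbf 0$. Thus *CvxCSV fails to be identifiable if and only if the SOI is circular Gaussian on every block and $\mathbf R_t^{-1}\mathbf u$ is blended for some $\mathbf u\neq\mathbf 0$.* For CSV, the first condition alone causes failure.

In particular, for constant $\mathbf C_t$, a circular Gaussian SOI is identifiable under CvxCSV exactly when $1/\sigma_t^2$ is not affine in $\lambda_t$. Nonstationarity alone is not enough, as $\sigma_t^2=1/(1+\lambda_t)$ shows.

### 3.5. The reference point

In [5], the choice $\mathbf h=\mathbf g_t=\mathbf 0$ is justified by equivariance. However, no fixed change of coordinates maps two distinct mixing vectors to the same one, and the bound can differ when $\mathbf a_1\ne\mathbf a_T$. The restriction to the reference point therefore cannot simply be dropped.

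For an example, take $d=2$, $T\ge3$, linear blending, and unit-variance circular Gaussian $s$ and $z$. Then (14) is infinite. Now let the true parameters be $h=0$ and $g_1\ne g_T$. Here $\det\mathbf W_t=-1$ identically and $\mathbf x=(s;\,g_ts-z)$. One sample contributes

$$
2\operatorname{Re}(u^*g_t)\,(|z|^2-|s|^2)+2\operatorname{Re}\bigl[(u-v_t-u^*g_t^2)\,s z^*\bigr]
$$

to the derivative of (3) in the direction $(v_1,v_T,u)$. The two terms are even and odd in $z$, respectively, hence uncorrelated. Zero information therefore forces $u-v_t-u^*g_t^2=0$ for all $t$.

The left side is a polynomial of degree at most two in $\lambda_t$, with quadratic coefficient $-u^*(g_1-g_T)^2$. It has at least three roots, so $u=0$ and then $v_t=0$. The FIM is nonsingular, and the CRIB at this point is finite.

## 4. Numerical evaluation

The line fit can be solved explicitly. Put $\mu_t=\lambda_t-\langle\lambda_t\rangle$ and $\mathbf M_k=\langle\mu_t^k\mathbf R_t\rangle$, and write a blended sequence as $\mathbf v_t=\mathbf p+\mu_t\mathbf r$. Then $\langle\mathbf v_t\rangle=\mathbf p$, and minimizing (10) first over $\mathbf r$ and then over $\mathbf p$ gives

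$$
\mathbf J=N\Bigl[\langle\kappa_t\mathbf C_t\rangle-\bigl(\mathbf M_0-\mathbf M_1\mathbf M_2^{-1}\mathbf M_1\bigr)^{-1}\Bigr]. \tag{16}
$$

The inverses exist because $\mathbf R_t\succ0$ and $\mu_t$ is not constant. For constant $\mathbf C_t$, with $\nu_k=\langle\mu_t^k\sigma_t^2\rangle$, this yields

$$
\mathrm{CRIB}=\frac{d-1}{N\nu_0}\Bigl(\langle\kappa_t\rangle-\frac{\nu_2}{\nu_0\nu_2-\nu_1^2}\Bigr)^{-1}. \tag{17}
$$

Formula (17) covers all the CvxCSV scenarios of [5]. They use $d=5$, $N=5000$, $T=10$, linear blending, a constant $\bar\kappa$, and $\sigma_t=\tau+(1-\tau)\sin(\pi t/2T)$ with $0\le\tau\le1$.

For $\tau=0$, the bound is approximately $4/[2750(6.7\bar\kappa-3.10)]$, against $4/[2750(6.7\bar\kappa-6.7)]$ for CSV. For a circular Gaussian SOI, the former is about $-33.9$ dB and the latter is infinite.

For every $\tau<1$, $\sigma_t$ is positive and strictly concave in $t$, so $1/\sigma_t^2$ is strictly convex. By Section 3.4, the circular Gaussian SOI is identifiable for all $\tau<1$ and not for $\tau=1$, which proves the behavior observed numerically in [5].

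## 5. Conclusion

At the reference point, the information that CvxCSV carries about the separating vector equals the CSV information plus the residual of a line fit. This identity proves the bound of [5], orders the three dynamic models, and determines when a Gaussian SOI is identifiable. The example in Section 3.5 shows that the bound at points with $\mathbf a_1\ne\mathbf a_T$ deserves a separate study.
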